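# The Population Size for Implicit Parallelism over a Whole Run: Multiplicative Fitness and Arbitrary Crossover

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A population linear in the encoding length $l$ samples all schemata accurately for one generation. We ask how large it must be to follow the infinite-population dynamics on all schemata for a whole run. We consider the canonical genetic algorithm with a uniformly random start, multiplicative fitness and an arbitrary mask crossover. The answer is governed by one quantity $\Lambda$, the hitchhiking load, which combines selection strengths with the times for which positions stay linked. Let the run length be polynomial. If $\Lambda=o(\ln l)$, then polynomial population sizes $N$ have expected error at most $\mathrm{poly}(l)/\sqrt N$. If $\Lambda=\omega(\ln l)$, then no polynomial size attains a certain inverse-polynomial accuracy on all multiplicative, possibly time-dependent, fitness functions with the given strengths. For equal strengths and sufficiently long runs, the critical strength is $\sqrt{\ln l/l}$ for uniform crossover, $1/\sqrt{l\ln l}$ if that crossover is skipped with a fixed positive probability, and $1/l$ for one-point crossover. These three thresholds also hold for time-independent fitness.

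Keywords: Genetic algorithms, Population size, Implicit parallelism, Crossover, Sampling error, Hitchhiking

## I. Introduction

Holland's principle of implicit parallelism [1] asserts that a genetic algorithm (GA) processes far more schemata than it has individuals. Gao [2] gave it a precise form. With a population of order $l/\epsilon^2$, the frequencies of all $3^l$ schemata in the next generation are, with high probability, within $\epsilon$ of their sampling probabilities. This holds for every fitness function and every crossover operator.

The aim of population sizing, in [2] as in the models of Goldberg et al. [3] and Harik et al. [4], is to control an entire run. A one-step bound does not achieve this, because the sampling probabilities contain all earlier errors, and selection can amplify them. The available results on whole runs have the following limitations.

(1) Finite populations approach the infinite-population model as $N\to\infty$ [5], [6]. The quantitative bound of Borghi [7], for real-coded GAs, grows exponentially with time and has a rate that deteriorates with the dimension. For general quadratic dynamical systems, simulation is PSPACE-hard [8].

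(2) Rabani, Rabinovich and Sinclair [9] proved that polynomial populations simulate general crossover systems. Their systems have no selection.

(3) Courau, Lambert and Schertzer [10] treat selection at many loci with general recombination. They work in a diffusion limit, in which $N\to\infty$ is taken first, and their condition is only sufficient.

In this paper we give matching sufficient and necessary conditions for every mask crossover, when the fitness is multiplicative and the initial population is uniformly random. Here the infinite-population trajectory does not depend on the crossover operator. Any difference between operators is therefore an effect of finite population size.

Let $s_j$ bound the strength of selection at position $j$, and let $\tau_{ij}$ be the time until crossover separates positions $i$ and $j$. The load $\Lambda$ is an upper quantile of $\sum_j(s_j\tau_{ij})^2$, suitably truncated. Our two main theorems say the following about a run of $T$ generations.

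> *If the load is a small multiple of $\ln N$, the expected error over all schemata and all generations is nearly $N^{-1/2}$. If it is a large multiple of $\ln N$, some multiplicative, possibly time-dependent, fitness with these strengths forces an error of nearly $N^0$. Both statements hold up to a fixed power of $lT$.*

Thus the choice of crossover, which is irrelevant for one generation, is decisive for a run. One-point crossover sustains selection only of order $1/l$ per bit, and uniform crossover sustains $\sqrt{l\ln l}$ times as much.

The form of the load comes from population genetics. Sums of squared selection strengths over squared recombination rates appear in approximations of the effective population size [11]–[13]. The breakdown of these approximations into the growth of a few clones is analysed, also approximately, in [14], [15]. The comparison of an information-like quantity with $\ln N$ parallels the theorem of Chatterjee and Diaconis on importance sampling [16]. Our proofs use the tracing of positions through crossover masks, as in [9], and a change of measure along a distinguished line of descent, as in [17].

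Section II defines the error and the load. Section III proves the upper bound and Section IV the lower bound. Section V derives the thresholds and a stronger lower bound for one-point crossover. Section VI concludes.

## II. Genetic Algorithms, the Whole-Run Error and the Hitchhiking Load

Write $[l]=\{1,\dots,l\}$ and $\bar A=[l]\setminus A$. A schema $L$ is a subset of $\{0,1\}^l$ obtained by fixing some positions. A crossover operator is a probability distribution $\chi$ on subsets of $[l]$, called masks.

**CGA**

Step 1: Draw $N$ independent uniform strings as generation $0$.

Step 2: Given generation $t$, produce $N$ children independently. For each child, select two parents independently with probability proportional to $f_t$, and draw a mask $A$ from $\chi$. Copy the first parent on $A$ and the second on $\bar A$. Then flip each bit independently with probability $p_m\in[0,1/2]$.

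Step 3: Let the children form generation $t+1$, and repeat Step 2.

Since the parents are exchangeable, we may assume $\chi(A)=\chi(\bar A)$. The side of the mask containing a given position $i$ then equals $A\ni i$ with probability $2\chi(A)$. Skipping crossover corresponds to $A\in\{\emptyset,[l]\}$.

Let $\nu_t$ be the empirical distribution of generation $t$. Let $\mathcal F_t$ be the history up to that generation, including parents and masks. The infinite-population model starts from the uniform distribution $\mu_0$, and $\mu_{t+1}$ is the law of a child of the population $\mu_t$. We write $\nu(g)$ for the mean of $g$ under $\nu$.

**Definition 2.1** Fix strengths $s_1,\dots,s_l\in[0,1]$ and an integer $T\ge1$. A deterministic fitness sequence is *admissible* if
$$f_t(x)=\exp\Big(\sum_j s_j(t)x_j\Big),\qquad 0\le s_j(t)\le s_j .$$
It is *static* if it does not depend on $t$. The *whole-run error* is
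$$D=\max_{0\le t\le T}\ \max_L|\nu_t(L)-\mu_t(L)| .$$
Let $\mathrm{Err}(N)$ be the supremum of $E[D]$ over admissible fitness sequences and $p_m\in[0,1/2]$. Let $\mathrm{Err}_0(N)$ be the supremum over static admissible fitness with $p_m=0$.

**Remark 2.1:** The preference for ones is only a labelling. Each $\mu_t$ is a product measure, independent of $\chi$, with $\mu_t(x_j=1)\ge1/2$. The variance of one bit frequency in generation $0$ shows that always
$$E[D]\ge 1/(2N).\tag{1}$$

**Definition 2.2** Draw independent masks from $\chi$. Let $\tau_{ij}\in\{1,2,\dots,\infty\}$ be the index of the first mask that separates $i$ and $j$, and let $r_{ij}=P(\tau_{ij}=1)$. Put
$$V_i=\sum_{j=1}^l\min\{1,\ s_j\min(\tau_{ij},T)\}^2 .$$
The *hitchhiking load* $\Lambda(\delta)$ is the least $v\ge0$ such that $P(V_i>v)\le\delta$ for all $i$.

**Lemma 2.1** For every integer $m\ge1$, $\Lambda(\delta^m)\le m^2\Lambda(\delta)$.

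Proof. Split the masks into $m$ subsequences according to their index modulo $m$. These give independent copies $\tau^{(n)}$ and $V_i^{(n)}$, $1\le n\le m$, with
$$\tau_{ij}\le m\min_n\tau^{(n)}_{ij}.\tag{2}$$
Hence $V_i\le m^2\min_nV_i^{(n)}$. Q.E.D.

Below, $K$ denotes an absolute constant that may change from line to line.

## III. A Sufficient Population Size

**Theorem 3.1** For every crossover operator, all strengths in $[0,1]$, and all $l,T,N$,
$$\mathrm{Err}(N)\le (2lT)^K\,\frac{\exp(36\Lambda(1/N))}{\sqrt N}.$$

The proof follows the test functions that measure how much an individual contributes to later generations. Differences between successive test functions evolve by a contraction. We control these differences after discarding some individuals, and then show that, with high probability, the discarding does not affect the schema frequencies.

Fix an admissible fitness sequence and $p_m$. We may assume $N\ge8l^2T$. Put
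$$\beta=\frac1{16lT},\quad \zeta=\frac{\beta}{8lT^2},\quad M^2=\frac N{8l^2T},\quad \lambda=\frac{1+\beta}{(1-\beta)^2},\quad v=\Lambda(N^{-2}).$$
Note that $\lambda^{lT}\le e^{1/4}$.

### Test functions

For a function $g$ of one bit, define
$$Q_{t,j}g(x)=\frac{e^{s_j(t)x}\,[(1-p_m)g(x)+p_mg(1-x)]}{\mu_t(e^{s_j(t)x_j})}.$$
Let $g=\prod_jg_j(x_j)$ be a product function, with a specified factorization, considered at time $t\ge1$. Let $g^A$ have the factor $Q_{t-1,j}g_j$ for $j\in A$ and the factor $Q_{t-1,j}1$ for $j\notin A$. Then
$$\mu_t(g)=\mu_{t-1}(g^A)\,\mu_{t-1}(g^{\bar A}).\tag{3}$$

A *word* is a sequence $C=(C_1,\dots,C_n)$, $n\ge0$, of subsets of $[l]$ whose *core* $B(C)=C_1\cap\dots\cap C_n$ is nonempty. The empty word $e$ has core $[l]$. The *age* $a_j(C)$ is the first $m$ with $j\notin C_m$, or $n+1$ if there is none. We add a symbol $\bot$ with core $[l]$ and all ages $0$. The *nodes* at time $t\le T$ are $\bot$ and the words with $t+n\le T-1$.

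Let $C^-$ be $C$ without its last letter, with $e^-=\bot$. Let $A*C$ be the longest prefix of $AC=(A,C_1,\dots,C_n)$ that is a word, with $A*\bot=e$. Then $a_j(A*C)=1+a_j(C)1_{j\in A}$. For a word $C$,
$$A*C^-=\begin{cases}(AC)^-&\text{if }A\cap B(C)\ne\emptyset,\\ A*C&\text{otherwise.}\end{cases}\tag{4}$$

For a node $C$ at time $t$, let $\varphi_{t,C}$ be the product function with factors
$$\varphi_j=Q_{t,j}Q_{t+1,j}\cdots Q_{t+a_j(C)-1,j}1 .$$
Each factor is positive and has $\mu_t$-mean one. Moreover $\varphi_{t,\bot}=1$, $\varphi_{t,e}=f_t/\mu_t(f_t)$ and $(\varphi_{t,C})^A=\varphi_{t-1,A*C}$. Write $Z_t=\nu_t(\varphi_{t,e})$ and $V(C)=\sum_j\min\{1,s_ja_j(C)\}^2$.

**Lemma 3.1** Each $\varphi_j$ is nondecreasing, and $\mu_t(\varphi_{t,C}^q)\le\exp(q^2V(C)/2)$ for $q>0$.

Proof. Mutation moves the ratio $g(1)/g(0)\ge1$ towards $1$, and selection multiplies it by a factor in $[1,e^{s_j}]$. So $1\le\varphi_j(1)/\varphi_j(0)\le e^{s_ja_j}$. Also $\varphi_j(1)\le2$, because $\mu_t(x_j=1)\ge1/2$. The range of $\varphi_j$ is therefore at most $2\min\{1,s_ja_j\}$. Apply $\varphi_j^q\le e^{q(\varphi_j-1)}$ and Lemma A.1. Q.E.D.

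For a nonnegative function $x$ on the words at a given time, define
$$\|x\|=\sum_Cx(C)\prod_m2\chi(C_m),\qquad (\mathcal Lx)(C)=\sum_{A:\,A\cap B(C)\ne\emptyset}2\chi(A)\,x(AC).$$
The operator $\mathcal L$ takes functions at time $t-1$ to functions at time $t$. Directly from the definitions,
$$x(e)\le\|x\|,\qquad\|\mathcal Lx\|\le\|x\|,\qquad\mathcal L|B|=|B|.\tag{5}$$
On the words of length $n$ whose core contains $i$, the weights $\prod_m2\chi(C_m)$ form the law of the sides containing $i$ of $n$ independent masks. Under this law $a_j(C)=\min(\tau_{ij},n+1)$, so $V(C)\le V_i$. Summing over $i$ and $n$ gives
$$\|1\|\le lT,\qquad\|1_{V(C)>v}\|\le lTN^{-2}.\tag{6}$$

### Marks

For each node $C$ at time $t$, each individual receives a *preliminary mark* $m^\circ_{t,C}\in\{0,1\}$ and a *mark* $m_{t,C}\in\{0,1\}$. Both equal $1$ for $C=\bot$. For a word $C$, put $m^\circ_{0,C}=1$. For $t\ge1$, a child made with mask $A$ gets
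$$m^\circ_{t,C}=m_{t-1,A*C}(\text{first parent})\cdot m_{t-1,\bar A*C}(\text{second parent}).$$
We extend the notation $\nu_t(\cdot)$ to averages over the individuals of generation $t$.

The word $C$ *fails* at time $t$ if $\nu_t(m^\circ_{t,C}\varphi_{t,C})$ differs from its conditional expectation given $\mathcal F_{t-1}$ by more than $\zeta$, or if $\varphi_{t,C}>M$ for some individual of generation $t$. Let $F_t(C)$ be the indicator of failure. Put $m_{t,C}=m^\circ_{t,C}$ if no prefix of $C$ fails, counting $e$ and $C$ itself. Otherwise put $m_{t,C}=0$. By (4) and induction, $m_{t,C}\le m_{t,C^-}$.

Write $G_t(C)=\nu_t(m_{t,C}\varphi_{t,C})$. Let $\mathcal G_t$ be the event that, for every $u\le t$, all marks $m_{u,e}$ equal $1$ and $Z_u\ge1-\beta$. The event $\mathcal G_{-1}$ is certain.

For $t\ge1$, every node $C$ and every product function $g$, Step 2 gives, on $\mathcal G_{t-1}$,
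$$E[\nu_t(m^\circ_{t,C}\,g)\mid\mathcal F_{t-1}]=\frac1{Z_{t-1}^2}\sum_A\chi(A)\,\nu_{t-1}(m_{t-1,A*C}\,g^A)\,\nu_{t-1}(m_{t-1,\bar A*C}\,g^{\bar A}).\tag{7}$$
For $t=0$ the expectation is $\mu_0(g)$. In the recursions below, terms with time index $-1$ are zero.

**Lemma 3.2** On $\mathcal G_{t-1}$, with $t\le T-1$, we have $G_t(C)\le1+\beta$ for all nodes, and
$$1-G_t(e)\le\beta/2+4\sum_{u\le t}\|F_u\|.$$

Proof. We use induction on $t$. Put $x_t(C)=(G_t(C)-G_t(C^-))_+$ and $y_t(C)=(G_t(C^-)-G_t(C))_+$.

If a prefix of $C$ fails, then $x_t(C)=0$. Otherwise both $G_t(C)$ and $G_t(C^-)$ are within $\zeta$ of the expressions (7). For numbers in $[0,1+\beta]$,
$$(ab-a'b')_+\le(1+\beta)\big((a-a')_++(b-b')_+\big).$$
With (4) and the symmetry of $\chi$, this yields $x_t\le2\zeta+\lambda\mathcal Lx_{t-1}$. By (5), $x_t(C)\le4\zeta T|B(C)|$. Summing over the at most $T$ prefixes of $C$ gives $G_t(C)\le1+4\zeta lT^2\le1+\beta$.

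The same argument gives $y_t\le2\zeta+2F_t+\lambda\mathcal Ly_{t-1}$. Indeed, $y_t(C)=0$ if a proper prefix fails, and $y_t(C)\le2$ if $C$ fails. Iterating and using (5), we obtain $y_t(e)\le4\zeta lT+4\sum_{u\le t}\|F_u\|$. Q.E.D.

The next lemma shows that the finite population does not overshoot the infinite one by more than a factor of two in expectation. This holds even for functions concentrated on extremely fit strings.

**Lemma 3.3** For $t\le T$ and every product $g$ of nonnegative nondecreasing factors,
$$E[1_{\mathcal G_{t-1}}\nu_t(g)]\le2\mu_t(g).$$

Proof. We prove a stronger statement by induction. Let $B_1,\dots,B_n$ be disjoint nonempty sets of positions, and let $C^1,\dots,C^n$ be nodes. Let $g_a$ be a product of nonnegative nondecreasing factors, with factors $1$ outside $B_a$. We claim that
$$E\Big[1_{\mathcal G_{t-1}}\prod_a\nu_t(m_{t,C^a}\varphi_{t,C^a}g_a)\Big]\le\lambda^{lt}e^{(t+1)l^2M^2/N}\prod_a\mu_t(\varphi_{t,C^a}g_a).\tag{8}$$
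The constant is at most $e^{1/2}<2$, so the case $n=1$, $C^1=\bot$ is the lemma.

Expand the product as an average over $n$ individuals. Partition the indices $a$ into groups according to which of these individuals coincide. For a group $\{a\}$ of size one, bound the mark by the preliminary mark. For a group $I$ with $|I|\ge2$, use $m\varphi\le M$ to replace its term by $M^{|I|}g_I$, where $g_I=\prod_{a\in I}g_a$. This is a term of the same type, with node $\bot$ and set $\bigcup_{a\in I}B_a$. Two nondecreasing functions of a bit are nonnegatively correlated, so
$$\mu_t(g_I)\le\prod_{a\in I}\mu_t(\varphi_{t,C^a}g_a).$$

Given $\mathcal F_{t-1}$, distinct individuals are independent. Each group carries a factor $N^{1-|I|}$ from the counting of individuals. The total coefficient of a partition with $p$ groups is thus at most $(M^2/N)^{n-p}$. The sum of these coefficients is at most $\prod_{a<n}(1+aM^2/N)\le e^{l^2M^2/N}$. This proves (8) for $t=0$.

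For $t\ge1$, apply (7) to each group and fix the resulting masks. For a term with node $C$, set $B$ and function $g$, we have $(\varphi_{t,C}g)^A=\varphi_{t-1,A*C}\,g'$. Here $g'$ has the factors $Q_{t-1,j}(\varphi_jg_j)/Q_{t-1,j}\varphi_j$ on $B\cap A$, and $1$ elsewhere. Such a factor is a weighted average of $g_j(0)$ and $g_j(1)$. Since $p_m\le1/2$, the weight of $g_j(1)$ is nondecreasing in $x_j$, and hence so is the factor.

In each group, at most one of $B\cap A$ and $B\cap\bar A$ is empty. The corresponding term in (7) is at most $1+\beta$ by Lemma 3.2, and its counterpart under $\mu_{t-1}$ equals $1$. Removing these terms and the denominators costs at most $\lambda^l$. The remaining sets are disjoint and nonempty. The induction hypothesis and (3) complete the proof. Q.E.D.

**Lemma 3.4** $P(\mathcal G_{T-1}^c)\le(2lT)^Ke^{18v}/N$.

Proof. Apply Markov's inequality, Lemma A.2 and Lemma 3.3 with $g=\varphi_{t,C}^6$. This gives
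$$P(\mathcal G_{t-1},\ C\text{ fails at time }t)\le2\mu_t(\varphi_{t,C}^6)\big(K\zeta^{-6}N^{-3}+NM^{-6}\big).$$
Use Lemma 3.1 for the words with $V(C)\le v$, and (6) for the others. We obtain
$$E[1_{\mathcal G_{t-1}}\|F_t\|]\le\kappa:=(2lT)^Ke^{18v}N^{-2}.$$
Since $Z_t\ge G_t(e)$, Lemma 3.2 implies $P(\mathcal G_{t-1},\,Z_t<1-\beta)\le8T\kappa/\beta$.

Next put $U_t(C)=\nu_t((m_{t,C^-}-m_{t,C})\varphi_{t,C^-})$, and define $U_t^\circ$ in the same way from the preliminary marks. On $\mathcal G_{t-1}$ we have $U_t\le U^\circ_t+2F_t$. For the marks of the two parents,
$$m_1m_2-m_1'm_2'\le(m_1-m_1')m_2+m_1(m_2-m_2')\quad\text{when }m_1'\le m_1,\ m_2'\le m_2 .$$
As in (7), this inequality, (4) and Lemma 3.2 give $E[U_t^\circ\mid\mathcal F_{t-1}]\le\lambda\mathcal LU_{t-1}$ on $\mathcal G_{t-1}$. Hence $E[1_{\mathcal G_{t-1}}\|U_t\|]\le4T\kappa$.

Now $NU_t(e)$ counts the individuals with $m_{t,e}=0$. The probability that $\mathcal G_{t-1}$ holds and such an individual exists is therefore at most $4NT\kappa$. Sum both bounds over $t$. Q.E.D.

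Proof of Theorem 3.1. Let $L$ be a schema whose fixed positions lie in $B(C)$, and write $1_L=\prod_jg_j$. Define $\psi_{t,C,L}$ like $\varphi_{t,C}$, with the operators applied to $g_j$ instead of $1$. Then $0\le\psi_{t,C,L}\le\varphi_{t,C}$, with equality on the right for the schema having no fixed position. Also
$$(\psi_{t,C,L})^A=\psi_{t-1,A*C,L_A},$$
where $L_A$ keeps only the fixed positions in $A$. Put
$$d_t(C)=\max_L\big|\nu_t(m_{t,C}\psi_{t,C,L})-\mu_t(\psi_{t,C,L})G_t(C)\big| .$$
Thus $D=\max_td_t(\bot)$. Let $n_t(C)$ be the largest deviation, over $L$, of $\nu_t(m^\circ_{t,C}\psi_{t,C,L})$ from its conditional expectation, truncated at $1$.

On $\mathcal G_{t-1}$ we have $d_t(C)\le2$, and $d_t(C)=0$ if a prefix of $C$ fails. Otherwise, apply (7) to both terms of $d_t(C)$, factor $\mu_t(\psi_{t,C,L})$ by (3), and compare the products one factor at a time. A mask missing $B(C)$ contributes no difference, because $L_A$ then has no fixed position. Therefore
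$$d_t\le2n_t+\lambda\mathcal Ld_{t-1}\ \text{ on words},\qquad d_t(\bot)\le2n_t(\bot)+2\lambda d_{t-1}(e).$$
By (5), on $\mathcal G_{T-1}$,
$$D\le2\sum_{t\le T}n_t(\bot)+16\sum_{t<T}\|n_t\|.$$
Lemmas A.3, 3.3 and 3.1 give $E[1_{\mathcal G_{t-1}}n_t(C)]\le K\sqrt{l/N}\,e^{V(C)}$. With (6) and Lemma 3.4,
$$E[D]\le\frac{(2lT)^Ke^v}{\sqrt N}+\min\Big\{1,\frac{(2lT)^Ke^{18v}}N\Big\}.$$
Finally use $\min\{1,x\}\le\sqrt x$, and $v\le4\Lambda(1/N)$ from Lemma 2.1. Q.E.D.

## IV. A Matching Lower Bound

**Theorem 4.1** There is an absolute constant $K$ with the following property. For every $\gamma>0$ there are $c(\gamma)$ and $N_0(\gamma)$ such that, for every crossover operator, all strengths in $[0,1]$, all $l,T$ and all $N\ge N_0(\gamma)$,
$$\Lambda(1/N)\ge c(\gamma)\ln N\quad\text{implies}\quad\mathrm{Err}(N)\ge(2lT)^{-K}N^{-\gamma}.$$
If $\Lambda(1/N)\ge c(\gamma)\ln N\,\ln(2T)$, the same bound holds for $\mathrm{Err}_0(N)$.

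We first convert the load, which is a quantile of a random sum, into a deterministic plan for selection.

**Definition 4.1** Let $H_j=\min(T,\lfloor1/s_j\rfloor)$, with $H_j=T$ if $s_j=0$. A *profile* is an integer vector $t$ with $0\le t_j\le H_j$. Position $j$ has weight $b_j=(s_jt_j)^2\le1$, and $W(t)=\sum_jb_j$. The profile is *flat* if its nonzero entries are equal. It is *$\eta$-linked* if, for some $i$, the event
$$\mathcal E=\Big\{\sum_{j:\,\tau_{ij}<t_j}b_j\le\eta W(t)\Big\}$$
has probability at least $N^{-\eta}$.

**Lemma 4.1** Let $0<\eta\le1/40$, $w>0$ and $N\ge N_0(\eta)$. If $\Lambda(1/N)>c(\eta)w$, there is an $\eta$-linked profile of weight at least $w$. There is then also a flat $16\eta$-linked profile of weight at least $w/(8\log_2(2T))$.

Proof. Write $\Lambda=\Lambda(1/N)$, and choose $i$ with $P(V_i\ge\Lambda)>1/N$. Let $\tau=(\tau_{ij})_j$, and let $\wedge$ denote the coordinatewise minimum. Then $W(\tau\wedge H)\le V_i\le4W(\tau\wedge H)$.

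Suppose that no $\eta$-linked profile has weight at least $w$. Let $W(t)\ge4w$, and put $t'_j=\lceil t_j/2\rceil$. Then $t'$ is not $\eta$-linked, and $\tau_{ij}<t_j'$ implies $\tau_{ij}<t_j/2$. So, except with probability at most $N^{-\eta}$,
$$W(t)-W(t\wedge\tau)\ge\tfrac34\eta W(t')\ge\tfrac16\eta W(t).\tag{9}$$

Choose $k\ge3/\eta$ so large that $m=2k+2$ satisfies $4m^2(1-\eta/6)^k<1$. With the copies in (2), put $t^{(n)}=H\wedge\tau^{(1)}\wedge\dots\wedge\tau^{(n)}$. Except with probability $N^{-2}$, we have $W(t^{(2)})\le\Lambda$.

Call a later step *slow* if it starts at weight at least $4w$ and violates (9). The probability that at least $k$ of the $2k$ later steps are slow is at most $4^kN^{-\eta k}\le N^{-2}$. Outside these two events,
$$V_i\le4m^2W(t^{(m)})\le4m^2\max\{4w,(1-\eta/6)^k\Lambda\}<\Lambda,$$
provided $c(\eta)=16m^2$. This contradicts the choice of $i$.

For the last assertion, divide the positions into at most $\log_2(2T)$ classes $2^a\le t_j<2^{a+1}$. The classes of weight at least $W(t)/(2\log_2(2T))$ carry at least half of $W(t)$. In one of them, the positions with $\tau_{ij}<t_j$ carry an expected fraction at most $2\eta$ of the class weight, given $\mathcal E$. This fraction is at most $4\eta$ with probability at least $N^{-\eta}/2$. Take the profile equal to $2^a$ on this class and zero elsewhere. It keeps at least a quarter of the class weight. Q.E.D.

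**Lemma 4.2** Let $0<\eta\le1/40$ and $N\ge N_0(\eta)$. If an $\eta$-linked profile has $W(t)\ge2000\eta^{-2}\ln N$, then
$$\mathrm{Err}(N)\ge(2lT)^{-K}N^{-K\eta}.$$
If the profile is flat, the same bound holds for $\mathrm{Err}_0(N)$.

Proof. We show that accurate tracking would force a few initial individuals to leave many similar descendants. These descendants would themselves violate accurate tracking.

*Step 1: the fitness.* If $\sum_js_j^2\ge2000\ln N$, replace $t$ by the all-ones profile, for which $\mathcal E$ is certain. Otherwise the Cauchy–Schwarz inequality gives $\sum_js_j^2t_j\le\eta W(t)$. In both cases $W(t)\ge2000\ln N$. Put $\pi=P(\mathcal E)\ge N^{-\eta}$.

Choose a weighted median $h\in\{1,\dots,T\}$, so that $J=\{j:t_j\le h\}$ and $J'=\{j:t_j\ge h\}$ both have weight at least $W(t)/2$. Take $p_m=0$ and
$$\alpha_j=\theta s_j1_{j\in J},\qquad s_j(u)=\alpha_j1_{u<t_j},\qquad z_j=\alpha_jt_j .$$
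Only $f_0,\dots,f_{h-1}$ will be used, and these coincide if the profile is flat. Write $y_j=x_j-1/2$, and rescale $f_u$ to $\exp(\sum_js_j(u)y_j)$.

Let $\ell_u=\ln(\mu_u/\mu_0)$. For $\theta\le1/10$, position $j$ contributes between $z_j^2/9$ and $z_j^2/8$ to the relative entropy $\mu_h(\ell_h)$. We can therefore choose $\theta\le1/10$ with $\mu_h(\ell_h)=\ln N$. Then $\sum_jz_j^2\le9\ln N$ and $\theta^2W(t)\le18\ln N$. Hence
$$\sum_{j:\,\tau_{ij}<t_j}z_j^2\le18\eta\ln N\ \text{ on }\mathcal E,\qquad\text{and either }h=1\text{ or }\sum_j\alpha_jz_j\le18\eta\ln N.\tag{10}$$
Also $0\le\mu_u(y_j)\le z_j/4$ for $u\le h$.

For a large absolute constant $K_1$, put
$$\Delta=K_1(\eta\ln N+\ln(2lT)),\qquad\epsilon=(\pi e^{-2\Delta}/13)^4,\qquad a=e^\Delta/\pi .$$
Then $\epsilon\le\pi/(3l^2T^3)$. It suffices to prove $E[D]>\epsilon/(32T^3a)$. Suppose that this is false. By (1), we have $\epsilon\ge1/N$.

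Let $\nu_u^*$ be the law of a selected parent in generation $u$, and $p_u$ the conditional law of a child. Let $\sigma$ be the first $u$ with $\max_L|p_u(L)-\mu_{u+1}(L)|>\epsilon$. Since $p_u=E[\nu_{u+1}\mid\mathcal F_u]$,
$$P(\sigma<h)\le T\,E[D]/\epsilon\le1/(32T^2a).\tag{11}$$
Crossover preserves means, and multiplies the covariance of positions $j\ne j'$ by $1-r_{jj'}$. So for $u<\sigma$,
$$|\nu_u^*(y_j)-\mu_{u+1}(y_j)|\le\epsilon,\qquad(1-r_{jj'})\,|\mathrm{Cov}_{\nu^*_u}(y_j,y_{j'})|\le3\epsilon.\tag{12}$$

*Step 2: a distinguished line.* Trace position $i$ of an individual of generation $u$ backwards. This gives a *line* of ancestors $x^0,\dots,x^u$, and the sides $A_1,\dots,A_u$ of their masks that contain $i$. Define
$$R_u=\ell_h(x^0)-\sum_{v<u}\ln\frac{f_v(x^v)}{\nu_v(f_v)},\qquad\omega_u=\frac{e^{R_u}}N\cdot\frac{P(\mathcal E\mid A_1,\dots,A_u)}{\pi}.$$
Given $\mathcal F_u$, the expected total $\omega_{u+1}$ of the individuals continuing a line equals the $\omega_u$ of that line. The expected total of $\omega_0$ is one. Weighting lines by $\omega$ thus defines a probability measure $\mathbb Q$ on runs up to generation $h-1$ with one distinguished line.

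The factor $\nu_v(f_v)/f_v(x^v)$ cancels the selection of $x^v$. Consequently $\mathbb Q$ has the following description. The string $x^0$ has law $\mu_h$, and the other initial strings are uniform. The sides are drawn in advance, conditionally on $\mathcal E$. The string $x^n$ copies $x^{n-1}$ on $A_n$, and elsewhere copies a mate with conditional law $\nu^*_{n-1}$. All other children are made as usual.

Call a line ending in generation $h-1$ *regular* if

- $R_0\ge\ln N-\Delta$;
- $R_u\le\ln N+\Delta$ for all $u\le\min(\sigma,h-1)$;
- $R_h\le\Delta$ in case $\sigma\ge h$.

Note that $R_h$ is determined by generation $h-1$. We claim that $\mathbb Q(\text{regular})\ge1/2$. For $u\le\min(\sigma,h)$, write
$$R_u=\big[\ell_h(x^0)-\ell_u(x^0)\big]+\sum_{v<u}\ln\frac{\nu_v(f_v)}{\mu_v(f_v)}+\sum_{v<u}\xi_v,\qquad\xi_v=\sum_js_j(v)(x^0_j-x^v_j).\tag{13}$$

Consider the first term. The variance of $\ell_h(x^0)$ is at most $\frac94\ln N$. So $|\ell_h(x^0)-\ln N|\le\eta\ln N$ with probability at least $0.9$, for $N\ge N_0(\eta)$. Since $\ell_u$ is nondecreasing and $\mu_h$ stochastically dominates $\mu_u$,
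$$\mu_h(\ell_u<-c)\le\mu_u(\ell_u<-c)\le e^{-c}.$$
Thus $\min_{u\le h}\ell_u(x^0)\ge-\ln(10T)$ with probability at least $0.9$.

Consider the second term. If $h=1$, it is $\ln\nu_0(e^{\ell_1})$. By Markov's inequality, this is at most $\ln(e^{\ell_1(x^0)}/N+10)$ with probability at least $0.9$. If $h>1$, Jensen's inequality gives $\ln\nu_v(f_v)\le\nu_v^*(\ln f_v)$ and $\ln\mu_v(f_v)\ge\mu_v(\ln f_v)$. By (12) and (10), the term is then at most
$$\sum_j\alpha_j\mu_h(y_j)+l\epsilon\le5\eta\ln N+1 .$$

For the third term, condition on the sides. Only positions with $\tau_{ij}\le v<t_j$ contribute to $\xi_v$. Let $\Gamma_v$ be the sum of $\alpha_j^2$ over these positions. By (10), $\sum_v(2v+1)\Gamma_v\le18\eta\ln N$. The Cauchy–Schwarz inequality gives
$$\sum_{v<h}\sqrt{\Gamma_v}\le18\eta\ln N+\ln(eT).$$
Write $x_j^0-x_j^v=y_j(x^0)-y_j(x^v)$. The part of $\xi_v$ coming from $x^0$ has variance at most $\Gamma_v/4$. Its means are nonnegative and, by (10), sum over $v$ to at most $5\eta\ln N$.

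Each contributing bit of $x^v$ comes from the mate at the last $n\le v$ with $j\notin A_n$. Centre it at $\nu^*_{n-1}(y_j)$, which is at least $-\epsilon$ if $n\le\sigma$. The centring adds at most $l\epsilon\le1$ to the total over $v$. The centred terms, grouped by $n$ and multiplied by $1_{n\le\sigma}$, are martingale differences. By (12), their sum has second moment at most
$$\frac{\Gamma_v}4+\sum_{n<h}\ \sum_{\substack{j\ne j'\\ j,j'\notin A_n}}\frac{3\epsilon}{1-r_{jj'}} .$$
Since $\mathbb Q(j,j'\notin A_n)\le(1-r_{jj'})/\pi$, the double sum has expectation at most $3Tl^2\epsilon/\pi\le T^{-2}$. Altogether,
$$E_{\mathbb Q}\sum_{v<\min(\sigma,h)}(\xi_v)_+\le K(\eta\ln N+\ln(2T)).$$
The sum is at most ten times this bound with probability at least $0.9$. The first term of (13) vanishes at $u=h$, so the claim follows for $K_1$ large enough.

*Step 3: return to the original measure.* Let $Y_u$ be the total $\omega_u$ of the lines with $\omega_0,\dots,\omega_u\le a$. This is a nonnegative supermartingale with $E[Y_0]\le1$. Each $Y_u$ is a sum of conditionally independent terms in $[0,a]$. Hence $E[Y_0^2]\le1+a$ and $E[Y_{u+1}^2\mid\mathcal F_u]\le Y_u^2+aY_u$. It follows that $E[Y_u^2]\le2Ta$ for $u<h$. By Cauchy–Schwarz and (11),
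$$\mathbb Q(\text{regular},\ \sigma<h)\le\sum_{u<h}E[Y_u1_{\sigma=u}]\le\sqrt{2T^2a\,P(\sigma<h)}\le\tfrac14 .$$

If $\sigma\ge h$, the last individual of a regular line is selected with probability $e^{R_{h-1}-R_h}/N\ge\pi e^{-\Delta}\omega_{h-1}$. Let $Z$ be the total selection probability of the individuals of generation $h-1$ whose lines are regular and have $\omega_{h-1}>0$. We have shown that
$$E[Z1_{\sigma\ge h}]\ge\pi e^{-\Delta}/4.\tag{14}$$

*Step 4: an over-represented schema.* Fix a run with $\sigma\ge h$ and an initial individual $x$. Draw $n=\lceil2\ln(1/\epsilon)\rceil\le3\ln N$ positions independently from $J'$, with probabilities proportional to $b_j$. Let $L$ be the schema that agrees with $x$ at these positions. Write $E_L$ for expectation over this draw.

A draw repeats an earlier position with probability at most $0.003$. Every bit value has $\mu_h$-probability at most $0.525$. Therefore $E_L\,\mu_h(L)\le0.53^n\le\epsilon$.

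A line with $\omega_{h-1}>0$ is consistent with $\mathcal E$. If it starts at $x$, it retains the bits of $x$ on a fraction at least $1-2\eta$ of the weight of $J'$. Its last individual then lies in $L$ with probability at least $(1-2\eta)^n$.

Two parents in $L$ have a child in $L$, so $\nu^*_{h-1}(L)^2\le p_{h-1}(L)\le\mu_h(L)+\epsilon$. The lines starting at $x$ thus contribute to $Z$ at most
$$(1-2\eta)^{-n}E_L\,\nu^*_{h-1}(L)\le e^{n/16}\sqrt{2\epsilon}\le3\epsilon^{1/4}.$$
By Markov's inequality, the expected number of initial individuals with $R_0\ge\ln N-\Delta$ is at most $e^\Delta$. Hence
$$E[Z1_{\sigma\ge h}]\le3\epsilon^{1/4}e^\Delta=\tfrac3{13}\pi e^{-\Delta},$$
which contradicts (14). Q.E.D.

Proof of Theorem 4.1. With $K$ from Lemma 4.2, choose $\eta\le1/640$ such that $16K\eta\le\gamma$. Apply Lemma 4.1 with $w=2000\eta^{-2}\ln N$, and then Lemma 4.2. For the static assertion, multiply $w$ by $8\log_2(2T)$ and use the flat $16\eta$-linked profile. Q.E.D.

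## V. Thresholds for Implicit Parallelism

We now let $l\to\infty$. The operator, the strengths and the run length may depend on $l$.

**Corollary 5.1** Let $T$ be polynomially bounded in $l$. There is an absolute constant $K$ such that the following hold for every polynomially bounded $N=N(l)$ and all sufficiently large $l$.

(i) If $\Lambda(1/l)=o(\ln l)$, then $\mathrm{Err}(N)\le(2lT)^K/\sqrt N$.

(ii) If $\Lambda(1/l)=\omega(\ln l)$, then $\mathrm{Err}(N)\ge(2lT)^{-K}$.

Proof. Let $N\le l^k$ with $k$ an integer. Lemma 2.1 gives $\Lambda(1/N)\le k^2\Lambda(1/l)$, so (i) follows from Theorem 3.1. For (ii), use (1) if $N\le l$. Otherwise $\Lambda(1/N)\ge\Lambda(1/l)$, and Theorem 4.1 applies with $\gamma=1/k$. Q.E.D.

In case (i), the $\epsilon^{-2}$ law of [2] holds for the whole run at every inverse-polynomial accuracy, with a larger polynomial factor. It also yields convergence. If $p_m=0$, $s_j(t)=s_j>0$ and $T\ge2\ln l/\min_js_j$, then $\mu_T$ gives the optimum probability at least $1-1/l$. The optimum is a schema, so it takes over the finite population as well.

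In uniform crossover, each position enters the mask independently with probability $1/2$. In one-point crossover, the cut is uniform among the $l-1$ gaps. Crossover is applied with probability $p_c$.

**Corollary 5.2** Let all $s_j=s$, and let $1/s\le T\le l^{O(1)}$. Define $s^*$ as follows.

| Crossover | $s^*$ |
|---|---|
| uniform, $p_c=1$ | $\sqrt{\ln l/l}$ |
| uniform, fixed $p_c\in(0,1)$ | $1/\sqrt{l\ln l}$ |
| one-point, fixed $p_c\in(0,1]$ | $1/l$ |

If $s=o(s^*)$, conclusion (i) of Corollary 5.1 holds. If $s=\omega(s^*)$, conclusion (ii) holds, even for $\mathrm{Err}_0$.

Proof. For uniform crossover with $p_c=1$, the $\tau_{ij}$ with $j\ne i$ are independent geometric variables. Chebyshev's inequality gives $\Lambda(1/l)\le1+Kls^2$.

For any operator and fixed $i$, with probability at least $1-1/l$,
$$\tau_{ij}\le(1+2\ln l)/r_{ij}\quad\text{for all }j.$$
In the second row $r_{ij}=p_c/2$, so $\Lambda(1/l)\le1+O(ls^2\ln^2l)$. In the third row $r_{ij}\ge p_c|i-j|/l$. Since $\sum_{d\ge1}\min(1,x/d)^2\le2x$, we get $\Lambda(1/l)\le1+O(sl\ln l)$. In each case, $s=o(s^*)$ implies $\Lambda(1/l)=o(\ln l)$.

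Now let $s=\omega(s^*)$. By (1), we may assume $l\le N\le l^k$. Fix $\eta\le\min(1/40,1/k)$. By Lemma 4.2, it suffices to find a flat $\eta$-linked profile of weight $\omega(\ln l)$.

In the first row take $t_j=1$ for all $j$.

In the second row take $t_j=\min\{\lfloor1/s\rfloor,\ 1+\lfloor\eta\ln N/|\ln(1-p_c)|\rfloor\}$ for all $j$. With probability at least $N^{-\eta}$, the first $t_j-1$ crossovers are all skipped.

In the third row take $t_j=\lfloor1/s\rfloor$ on the first $b=\lfloor\frac12\min(l,\eta sl\ln N)\rfloor$ positions, and zero elsewhere. These positions stay together for $\lfloor1/s\rfloor$ generations with probability at least $(1-b/l)^{1/s}\ge N^{-\eta}$. The weight is at least $b/4$.

All three weights are $\omega(\ln l)$. Q.E.D.

**Remark 5.1:** Since $V_i\ge\sum_js_j^2$ for every operator, no operator has a threshold of higher order than the first row. The first two rows show that the rates $r_{ij}$, known up to constant factors, do not determine the threshold. Rare runs of skipped crossovers cost a factor $\ln l$.

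The failure in Corollary 5.1(ii) occurs at inverse-polynomial accuracy. For one-point crossover we can show a much larger error.

**Theorem 5.1** There is an absolute constant $c>0$ with the following property. Consider one-point crossover with any $p_c$, and let $p_m=0$, $l\ge2$, all $s_j=s\le l^{-1/2}$ and $T\ge1/s$. If $l^2\le N\le\exp(csl)$, then for some static admissible fitness,
$$P\big(D\ge c(\ln N)^{-3/2}\big)\ge1/2 .$$

Proof. For small $c$, the hypotheses force $l$ and $N$ to be large. Put $b=\lceil100\ln N\rceil$ and $h=\lceil1/s\rceil$. Then $b\le sl\le h\le\sqrt N$. Let $U$ be the first $b$ positions. A child's mask cuts $U$ with probability $r\le b/l\le s$.

Write $q(k)=2^{-b}\binom bk$, and fix $K_2=2000$. Let $k\ge b/2$ be the largest integer with $Nq(k)\ge K_2h$. Hoeffding's inequality gives $k\le0.6b$. Then $q(k)\le2q(k+1)$, so $Nq(k)\le2K_2h$. Take
$$z=\ln\frac k{b-k}\le\frac12,\qquad f(x)=\exp\Big(\frac zh\sum_{j\in U}x_j\Big).$$
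Let $I$ be the set of initial individuals with exactly $k$ ones in $U$. With probability at least $0.9$, we have $Nq(k)/2\le|I|\le2Nq(k)$. Condition on such an initial population.

Put $\epsilon=c_1b^{-3/2}$, with $c_1$ a small absolute constant. Let $\sigma$ be the first $u$ with $\max_L|\nu_u(L)-\mu_u(L)|>\epsilon$. Call an individual an *heir* of a member of $I$ if it inherited $U$ from that member without any cut. The total number $n_u$ of heirs evolves by
$$n_{u+1}\sim\mathrm{Bin}(N,g_un_u/N),\qquad g_u=(1-r)e^{zk/h}/\nu_u(f)\le\min(2,e^{b/h}).$$

Expand $f=\prod_{j\in U}(1+(e^{z/h}-1)x_j)$ into indicators of schemata. For $u<\sigma$, this gives
$$\nu_u(f)\le\mu_u(f)+\epsilon(e^{zb/h}-1)\le(1+1/h)\mu_u(f).$$
Let $\phi_u$ be the value of $\mu_u/\mu_0$ on strings with $k$ ones in $U$. It is at least $1$ for $u\le h$. Hence $\prod_{v<u}g_v\ge\phi_u/22$ for $u\le\min(\sigma,h)$.

The martingale $n_u/\prod_{v<u}g_v$, stopped at $\min(\sigma,h)$, therefore has variance at most $22h|I|$. With probability at least $0.9$, its final value is at least $|I|/2$. If also $\sigma>h$, then
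$$n_h\ge\frac{Nq(k)\phi_h}{88}=\frac N{88}\,P\big(\mathrm{Bin}(b,k/b)=k\big)\ge\frac{c_2N}{\sqrt b}\tag{15}$$
for an absolute $c_2>0$, by Stirling's formula.

We next bound the number of members of $I$ that have heirs in generation $h$. Let $n'_u$ count the heirs of one member. They share one pattern on $U$, so $n_u'/N\le\epsilon+0.6^b\le1/20$ for $u<\sigma$ and $u\le h$. Define $\rho_h=\infty$ and $1/\rho_u=e^{-b/h}(1/\rho_{u+1}+0.4)$. We claim that
$$P(\sigma>h,\ n'_h>0\mid\mathcal F_u)\le1-e^{-\rho_un'_u}.$$
This follows by backward induction. For $u<\sigma$, put $p=g_un_u'/N\le0.1$ and $\vartheta=1-e^{-\rho_{u+1}}$. Since $1/\vartheta\ge1/\rho_{u+1}+1/2$,
$$E[e^{-\rho_{u+1}n'_{u+1}}\mid\mathcal F_u]=(1-p\vartheta)^N\ge\exp\Big(-\frac{Np}{1/\vartheta-0.1}\Big)\ge e^{-\rho_un'_u}.$$

Now $1/\rho_0=0.4\sum_{u=1}^he^{-ub/h}\ge h/(14b)$. So the expected number of members with heirs in generation $h$, counted on $\{\sigma>h\}$, is at most $56K_2b$. With probability at least $0.9$, this number is at most $560K_2b$.

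Thus, with probability at least $0.7$, either $\sigma\le h$, or (15) gives a pattern on $U$ of frequency at least $c_2b^{-3/2}/(560K_2)$. Its $\mu_h$-probability is at most $0.6^b$. For small enough $c_1$, the second alternative also implies $\sigma\le h$. Hence $P(D>\epsilon)\ge0.7$. Q.E.D.

For example, take one-point crossover with $s=l^{-2/3}$ and $T=\lceil1/s\rceil$. Every size between $l^2$ and $\exp(cl^{1/3})$ has worst-case error at least of order $(\ln N)^{-3/2}$. Uniform crossover has the same infinite-population trajectories, and follows them to any inverse-polynomial accuracy with a polynomial population.

## VI. Conclusion and Future Directions

For multiplicative fitness and a uniformly random start, we have shown that whole-run implicit parallelism is governed by the comparison of the hitchhiking load with the logarithm of the population size. The criterion applies to every mask crossover, and it gives the critical selection strengths of the standard operators.

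Several questions remain open. The powers of $lT$ in our bounds are large and not optimized, so the results locate thresholds without supplying practical population sizes. We have not determined the constants in the window where the load is of order $\ln l$. For a general operator, the lower bound with static fitness loses a factor $\ln(2T)$, and we have no lower bound at constant accuracy. Finally, with interactions between positions the infinite-population dynamics can itself be unstable. A sizing law for such problems would have to combine the load with a measure of that instability.

## Appendix A. Three probabilistic inequalities

The following standard results can be found in [18].

**Lemma A.1 (Hoeffding)** If $\xi$ has mean zero and lies in an interval of length $d$, then $E[e^{q\xi}]\le e^{q^2d^2/8}$ for all real $q$.

**Lemma A.2 (Marcinkiewicz–Zygmund)** If $\xi_1,\dots,\xi_N$ are independent and identically distributed, then
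$$E\Big|\frac1N\sum_k\xi_k-E\xi_1\Big|^6\le KN^{-3}E|\xi_1|^6 .$$

**Lemma A.3 (Maximal inequality)** Let $X_1,\dots,X_N$ be independent and identically distributed, and let $|g_1|,\dots,|g_n|\le\varphi$. Symmetrization and the sub-Gaussian maximal inequality give
$$E\max_a\Big|\frac1N\sum_kg_a(X_k)-Eg_a(X_1)\Big|\le2\sqrt{\frac{2\ln(2n)\,E[\varphi(X_1)^2]}N}.$$
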